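\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Pc}{P_{\mathrm c}}
\newcommand{\Eall}{E_{\mathrm{all}}}
\newcommand{\Efix}{E_{\mathrm{fix}}}
\newcommand{\Elev}{E_{\mathrm{lev}}}
\newcommand{\Eboth}{E_{\mathrm{lev,fix}}}

\title{Minimum Power of Aerial Non-Stop Trajectories Holding a Load on
Long Massless Cables: The Cost of Level Flight}
\author{Claude}
\date{Autonomous unpublished manuscript}

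\begin{document}
\maketitle

\begin{abstract}
This work addresses the power that non-stop carriers need to hold a rigid
load exactly at rest while their cables never touch. The model has three
or more point-mass fixed-wing carriers in still air, with a quadratic drag
polar and a quadratic propeller loss. The cables have no mass or drag, and
the suspension is one in which vertical cables share the weight optimally.
The carriers fly between a fixed, sufficiently high floor and a
ceiling~$L$. As $L$ grows, the least mean power converges to the power of
straight cruise. The excess has exact order $L^{-1}$, and this order is
reached with fixed-length cables. At constant altitude, with winches that
lose a fraction $\mu$ of the work they exchange, the exact order is
$L^{-1}+\mu^{2/5}L^{-4/5}$. At constant altitude without winches, the
excess does not vanish. Thus, for long cables and any nonzero winch loss,
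level flight costs more than letting the carriers climb and descend. For
three carriers attached to a horizontal triangle and $\mu>0$, the leading
constant for level flight is determined. It is approached by circular arcs
joined by synchronized U-turns. The lower bounds do not assume
periodicity.
\end{abstract}

\section{Introduction and Related Work}

Aerial carriers tied to a rigid load by cables can keep its pose constant
although none of them ever stops. This was shown for three carriers in
\cite{gf24} and for larger teams in \cite{cyclic}, which also plans under
speed and bank limits. The admissible force motions are described
geometrically in \cite{vangoor}, and feedback is added in
\cite{girardello}. The aim is to bring the endurance of fixed-wing
aircraft to tasks that require hovering. With the same aim, Franchi,
Landi, and Gabellieri \cite{source} use winches to keep the carriers at
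constant altitude, expecting to save the energy spent in climbing and
descending. These works establish feasibility. They do not determine how
much power non-stop suspension needs, or whether level flight reduces it.

More is known for loads that hang from a single point. Teams of circling
aircraft have been studied numerically in \cite{williams,bass}. Foss
\emph{et al.}~\cite{foss} save power by flying multirotors on a circle on
which the cable supplies the whole centripetal force. The corresponding
zero-bank condition for a tethered fixed-wing aircraft is given in
\cite{ifd}. A rigid load at rest cannot be held in this way if the circles
are much larger than the load, because the cables run into each other.
This work determines the cost of keeping them apart.

Let $L$ be the largest height allowed above the load, and let
$\mu\in[0,1]$ be the winch loss factor. The main contributions are:
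1)~collision-free trajectories that hold the load at rest with a power
converging to the cruise power as $L\to\infty$; 2)~the exact order
$L^{-1}$ of the least excess over the cruise power, with or without
winches; 3)~the exact order $L^{-1}+\mu^{2/5}L^{-4/5}$ for level flight,
and a positive lower bound independent of $L$ for level flight without
winches; and 4)~the exact leading constant for level flight with lossy
winches and three carriers attached to a horizontal triangle. The results
concern the model of Section~\ref{sec:model} under
Assumption~\ref{ass}, with the carriers above a fixed floor. They address
reference trajectories, not their stabilization. No earlier bound of this
kind for a rigid load appears to be available.

Two general techniques are borrowed. The power is made nonnegative by
subtracting a constant and a total derivative, as in dissipativity-based
optimal control \cite{angeli}. The cost of a U-turn is bounded by the
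Modica--Mortola argument from the theory of phase transitions
\cite{modica}.

\section{Modeling}
\label{sec:model}

The horizontal plane is identified with $\CC$, with imaginary unit $\ii$,
and space with $\CC\times\RR$. The origin lies on the vertical through the
center of mass (CoM) of the load, no higher than any attachment point. The
load has mass $m_{\mathrm L}$ and is at rest. Cable $i\in\{1,\dots,n\}$ is
a straight segment without mass or drag. It joins the attachment point
$(b_i,z_i)$, $z_i\ge0$, to the carrier at
\[
 \bm p_i=(b_i+r_i,\;z_i+h_i),\qquad h_i>0 .
\]
Its \emph{slope} is $x_i:=r_i/h_i\in\CC$. Write $\rho_i:=|r_i|$,
$\ell_i:=(\rho_i^2+h_i^2)^{1/2}$, and $v_i:=\|\dot{\bm p}_i\|$. The cable
applies to the load the force $\bm f_i=w_i(x_i,1)$, where $w_i>0$, and its
tension is $\sigma_i:=\|\bm f_i\|$. The balance of forces and moments
reads
\begin{align}
 \textstyle\sum_i w_ix_i&=0, &
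 \textstyle\im\sum_i w_i\bar b_ix_i&=0, \label{eq:hor}\\
 \textstyle\sum_i w_i&=m_{\mathrm L}g, &
 \textstyle\sum_i w_i(b_i-z_ix_i)&=0. \label{eq:ver}
\end{align}

Carrier $i$ is a point mass $m_i>0$ in still air. Its lift, drag, and
thrust must add up to $\bm F_i=(H_i,Z_i)$, where
\begin{equation}
 H_i=m_i\ddot r_i+w_ix_i,\qquad Z_i=m_i(\ddot h_i+g)+w_i .
 \label{eq:newton}
\end{equation}
Let $F_i^\parallel:=\bm F_i\cdot\dot{\bm p}_i/v_i$. The lift is the
component $\bm F_i^\perp$ normal to the velocity. The drag and the thrust
are
\[
 D_i=a_iv_i^2+k_i\|\bm F_i^\perp\|^2/v_i^2,\qquad T_i=D_i+F_i^\parallel ,
\]
with $a_i,k_i>0$. The carrier and its winch draw the power
\begin{equation}
 P_i=T_iv_i+\kappa_i\frac{(T_i-D_i)^2}{v_i}
     -\sigma_i\dot\ell_i+\mu\sigma_i|\dot\ell_i| .
 \label{eq:power}
\end{equation}
The second term is a propeller loss, charged to the part of the thrust
that does not balance the drag. It has the form of the induced power of
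the wing. We assume $\kappa_i>k_i$, so that a force costs more when it
comes from the propeller than from the wing. The constant $\kappa_i$ may
be arbitrarily large. By the last two terms, hauling in costs $1+\mu$
times the mechanical work, and paying out returns $1-\mu$ times that work.

In straight level flight with a hanging weight $w$, the lift is
$Z=m_ig+w$ and the power is $a_iv^3+k_iZ^2/v$. Its minimum over $v$ is
$\Pi_i(w):=4a_iv^3$, attained when $3a_iv^4=k_iZ^2$. At this speed,
$\Pi_i'(w)=2k_iZ/v$.

\begin{assumption}[Optimal sharing by vertical cables]
\label{ass}
There are $n\ge3$ carriers, and the $b_i$ are distinct and not collinear.
There are weights $w_i^*>0$ with $\sum_iw_i^*=m_{\mathrm L}g$ and
$\sum_iw_i^*b_i=0$ such that every solution of
\eqref{eq:hor}--\eqref{eq:ver} satisfies
\begin{equation}
 \textstyle\sum_i\lambda_i(w_i-w_i^*)=0,\qquad \lambda_i:=\Pi_i'(w_i^*).
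 \label{eq:multiplier}
\end{equation}
\end{assumption}

Such weights exist in the following two situations.
\begin{itemize}
\item The carriers are identical and $\sum_ib_i=0$. The heights $z_i$ are
arbitrary. Take $w_i^*=m_{\mathrm L}g/n$, so that the $\lambda_i$ are
equal.
\item The attachment points lie in a horizontal plane, and the minimizer
of $\sum_i\Pi_i(w_i)$ subject to $w_i\ge0$, $\sum_iw_i=m_{\mathrm L}g$,
and $\sum_iw_ib_i=0$ loads every cable. Then \eqref{eq:multiplier} is its
optimality condition. For $n=3$, this only requires the vertical through
the CoM to meet the interior of the attachment triangle.
\end{itemize}

Let $Z_i^*:=m_ig+w_i^*$, and let $v_i^*$ be the corresponding best speed.
The \emph{cruise power} $\Pc:=\sum_i\Pi_i(w_i^*)$ is what the team would
draw if each carrier flew straight with its share of the load at its own
best speed.

\begin{definition}[Admissible motion]
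A motion on $t\ge0$ is \emph{admissible} if the $\bm p_i$ are $C^2$, the
$w_i$ are continuous and positive, \eqref{eq:hor}--\eqref{eq:ver} hold,
the heights are bounded, the speeds are bounded above and away from zero,
and no two cables ever intersect. It is \emph{level} if all $h_i$ are
constant, and \emph{fixed-length} if all $\ell_i$ are constant. Its
\emph{excess power} is
\[
 E:=\limsup_{t\to\infty}\frac1t\int_0^t\sum_iP_i\;-\;\Pc .
\]
\end{definition}

Assumption~\ref{ass} is in force from now on. The units, the load, and the
carriers are fixed. The letters $c$ and $C$ denote positive constants that
may change from line to line and do not depend on $L$ or $\mu$. The
notation $f\asymp f'$ means $cf'\le f\le Cf'$.

\section{Power of Equilibrium-Preserving Motions}

\begin{prop}[Excess-power identity]
\label{prop:identity}
Every admissible motion satisfies
$E=\limsup_{t\to\infty}t^{-1}\int_0^t\phi$, where
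\begin{align}
 \phi:=\sum_i\Big[\,&a_i(v_i-v_i^*)^2(v_i+2v_i^*)
       +\frac{k_i}{v_i}\Big(Z_i-Z_i^*\frac{v_i}{v_i^*}\Big)^2\notag\\
   &+\frac{k_i}{v_i}|H_i|^2+\frac{\kappa_i-k_i}{v_i}(F_i^\parallel)^2
       +\mu\sigma_i|\dot\ell_i|\,\Big]. \label{eq:phi}
\end{align}
In particular, $E\ge0$.
\end{prop}

\begin{proof}
Omit the index $i$. By \eqref{eq:newton},
$F^\parallel v=\frac{d}{dt}(mv^2/2+mgh)+\sigma\dot\ell$. Hence, up to the
derivative of a bounded function, $P$ equals
\[
 av^3+\frac kv\big(Z^2+|H|^2\big)+\frac{\kappa-k}{v}(F^\parallel)^2
 +\mu\sigma|\dot\ell| .
\]
Expanding the squares, with $k(Z^*)^2=3a(v^*)^4$ and $\lambda=2kZ^*/v^*$,
shows that
\begin{multline*}
 av^3+\frac{kZ^2}{v}=\Pi(w^*)+\lambda(Z-Z^*)\\
 +a(v-v^*)^2(v+2v^*)+\frac kv\Big(Z-Z^*\frac v{v^*}\Big)^2 .
\end{multline*}
Finally, \eqref{eq:newton} and \eqref{eq:multiplier} give
$\sum_i\lambda_i(Z_i-Z_i^*)=\sum_i\lambda_im_i\ddot h_i$, which is again
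the derivative of a bounded function.
\end{proof}

The requirement that the cables stay apart is essential. Consider
identical carriers attached to a horizontal regular polygon centered on
the vertical through the CoM. Let $h_i=L$, $w_i=w^*$,
$\omega^2=w^*/(mL)$, and
$r_i=(v^*/\omega)\,e^{\ii\omega t}\,\bar b_i/|b_i|$. Then
\eqref{eq:hor}--\eqref{eq:ver} hold and $\phi\equiv0$. These are the
zero-bank circles of \cite{foss,ifd}. For large $L$ their cables
intersect, so they are not admissible.

\begin{definition}[Economical motion]
An admissible motion is \emph{$\eps$-economical} if
$\int_0^t\phi\le\eps^2t$ for every $t>0$. In that case $\phi(0)\le\eps^2$.
\end{definition}

\begin{lemma}[Choice of the initial instant]
\label{lem:instant}
An admissible motion with $E<\eps^2$ becomes $\eps$-economical after a
time shift. Moreover, every admissible motion satisfies
\begin{equation}
 \Delta_i:=|v_i-v_i^*|+|H_i|+|Z_i-Z_i^*|+|\dot h_i|\le C(\sqrt\phi+\phi).
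 \label{eq:pointwise}
\end{equation}
If it is $\eps$-economical with $\eps\le1$, then
\begin{equation}
 \int_0^t\Delta_i\le C\eps t\qquad\text{for every }t>0 .
 \label{eq:L1}
\end{equation}
\end{lemma}

\begin{proof}
The function $t\mapsto\int_0^t(\phi-\eps^2)$ tends to $-\infty$. Take a
point where it is maximal as the new initial instant.

By \eqref{eq:phi}, $|v_i-v_i^*|\le C\sqrt\phi$, so $v_i\le C(1+\phi)$.
Therefore $|H_i|$, $|F_i^\parallel|$, and $|Z_i-Z_i^*v_i/v_i^*|$ are at
most $C\sqrt{\phi v_i}\le C(\sqrt\phi+\phi)$. This also bounds
$|Z_i-Z_i^*|$. The inequalities
\begin{gather*}
 Z_i^*|\dot h_i|/v_i\le|F_i^\parallel|+|H_i|+|Z_i-Z_i^*|,\\
 |\dot h_i|\le v_i^*|\dot h_i|/v_i+|v_i-v_i^*|
\end{gather*}
complete \eqref{eq:pointwise}. The Cauchy--Schwarz inequality gives
\eqref{eq:L1}.
\end{proof}

\section{Shaping of Collision-Free Trajectories}
\label{sec:construction}

As in \cite{vangoor}, the internal forces move in a two-dimensional
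subspace. Here the subspace is chosen so that, to first order, all
carriers fly similar copies of one planar curve.

\begin{lemma}[Internal-force coefficients]
\label{lem:d}
There are $d_1,\dots,d_n\in\CC$ with
\begin{equation}
 \textstyle\sum_id_i=\sum_i\bar b_id_i=0,\qquad
 \max_i v_i^*w_i^*/|d_i|=1,
 \label{eq:d}
\end{equation}
such that the numbers $d_i/w_i^*$ are nonzero and distinct.
\end{lemma}

\begin{proof}
The two linear equations define a subspace of $\CC^n$. A linear form that
vanishes on it has coefficients $\alpha+\beta\bar b_l$, $l=1,\dots,n$. If
the form is nonzero, at most one coefficient is zero, because the $b_l$
are distinct. This excludes the forms $d_i$. For $n\ge4$ it also excludes
$d_i/w_i^*-d_j/w_j^*$. For $n=3$, with $l$ the third index, the latter
form would require $(b_i-b_l)/(b_j-b_l)=-w_j^*/w_i^*$, making the three
points collinear. A complex vector space is not a finite union of proper
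subspaces, so all these forms are nonzero at some point of the subspace.
Rescaling this point gives the normalization.
\end{proof}

Since the $b_i$ are not collinear, there are real-linear maps
$\gamma_i:\CC\to\RR$ with $\sum_i\gamma_i=0$ and
$\sum_i\gamma_i(\zeta)b_i=\zeta\sum_iz_id_i$. For every small
$\zeta\in\CC$, the choice
\begin{equation}
 w_i=w_i^*+\gamma_i(\zeta),\qquad x_i=d_i\zeta/w_i
 \label{eq:family}
\end{equation}
solves \eqref{eq:hor}--\eqref{eq:ver} exactly. Put
$L_i:=Lv_i^*w_i^*/|d_i|\le L$. The \emph{fixed-length realization} of
\eqref{eq:family} has $\ell_i=L_i$. The \emph{level realization} has
$h_i=L_i$, which is the cable-length law of \cite{source}.

\begin{definition}[Forbidden rays]
\label{def:rays}
The \emph{forbidden rays} are the rays from $0$ through the points
\[
 \frac{b_j-b_i}{d_i/w_i^*-d_j/w_j^*},\qquad i\ne j .
\]
The widest angular gap between them is denoted by $\Theta$.
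\end{definition}

\subsection{Arcs Joined by U-Turns}

Fix an angular interval $[\alpha_-,\alpha_+]$ of length
$\Theta'\in(0,\Theta)$ in the interior of the widest gap. Fix a smooth
nondecreasing function $\vartheta:[0,1]\to[0,\pi]$ equal to $0$ near $0$
and to $\pi$ near $1$. Let $R>0$ and $0<S\le\delta R$, where $\delta$ is a
small constant. Define a unit-speed curve by
\begin{equation}
 \dot y=\ii\,e^{\ii\theta}\,y/|y|,\qquad y(0)=Re^{\ii\alpha_+},
 \label{eq:curve}
\end{equation}
so that $\frac d{dt}|y|=-\sin\theta$ and $|y|\frac d{dt}\arg y=\cos\theta$.
The angle $\theta$ goes through four phases, with $t$ counted from the
start of each:
\begin{enumerate}
\item $\theta=\vartheta(t/S)$ for a time $S$;
\item $\theta=\pi$ until $\arg y=\alpha_-$;
\item $\theta=\pi+\vartheta(t/S)$ for a time $S$;
\item $\theta=2\pi$ until $\arg y=\alpha_+$.
\end{enumerate}
The two U-turns change $|y|$ by opposite amounts, of size at most $S$, and
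each changes $\arg y$ by at most $2S/R$. Hence, for small $\delta$, the
curve closes smoothly and has period $2\Theta'R+O(S)\asymp R$. It stays in
a fixed closed sector that contains no forbidden ray, and
$|\ddot y|=|\dot\theta|+O(1/R)$.

\begin{prop}[Collision-free motion near cruise]
\label{prop:upper}
For all large $L$ and all $\mu\in[0,1]$, there are a fixed-length motion
with $E\le CL^{-1}$ and a level motion with
$E\le C(L^{-1}+\mu^{2/5}L^{-4/5})$. Both are admissible, smooth, and
periodic, with $cL\le h_i\le L$. Any two cables stay at least $c$ apart,
and each carrier stays at least $c\sqrt L$ from the other cables and
carriers. As $L\to\infty$, uniformly in time,
\[
 v_i\to v_i^*,\quad \bm F_i\to(0,Z_i^*),\quad
 \dot h_i,\ \dot\ell_i,\ \ddot{\bm p}_i\to0 .
\]
\end{prop}

\begin{proof}
Use \eqref{eq:family} with $\zeta=y/L$. Take $R=L^{1/2}$ in the
fixed-length realization and $R=\max\{L^{1/2},\mu^{1/5}L^{3/5}\}$ in the
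level one. In both, take $S=\delta L^2/R^3$. Then $R/L\to0$ and
$\delta L^{1/5}\le S\le\delta R$.

In both realizations $\bm p_i=(b_i,z_i)+L\Psi_i(y/L)$, where $\Psi_i$ is
smooth near $0$ and independent of $L$. Its differential at $0$ is
$\zeta\mapsto(v_i^*\zeta d_i/|d_i|,0)$. Thus
\begin{gather*}
 \dot{\bm p}_i=(v_i^*\dot y\,d_i/|d_i|,0)+O(R/L),\\
 \ddot{\bm p}_i=O(|\dot\theta|+1/R),\quad
 \bm f_i=\big(d_iy/L,\,w_i^*+O(R/L)\big).
\end{gather*}
Since $\sigma_i\dot\ell_i=\bm f_i\cdot\dot{\bm p}_i$, the stated limits
follow. The first four terms of \eqref{eq:phi} are
$O(\dot\theta^2+R^{-2}+R^2/L^2)$. The winch term vanishes for fixed
lengths. In level flight it is $O(\mu|\sin\theta|R/L+R^2/L^2)$. The
U-turns occupy a fraction $O(S/R)$ of the period, and
$\dot\theta=\sin\theta=0$ outside them. Therefore
\begin{equation}
 E\le C\Big(\frac1{SR}+\frac{R^2}{L^2}+\frac{\mu S}{L}\Big),
 \label{eq:three}
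\end{equation}
where the last term is present only in level flight. With the chosen $R$
and $S$, each term is $O(R^2/L^2)$. This proves the power bounds.

At altitude $\eta\ge0$, the lines containing cables $i$ and $j$ are offset
horizontally by
\[
 b_i-b_j+\eta(x_i-x_j)+O(R/L),
\]
where $x_i-x_j=(1+o(1))(d_i/w_i^*-d_j/w_j^*)\,y/L$. By
Definition~\ref{def:rays}, the angle between $x_i-x_j$ and $b_j-b_i$ is
bounded away from zero. So the offset has modulus at least
$c(1+\eta R/L)$. The slopes are below one, so the point of cable $i$ at
altitude $\eta$ is at least half this far from cable $j$. A carrier has
$\eta\ge cL$, and both clearance bounds follow.
\end{proof}

The three terms in \eqref{eq:three} are the costs of banking in the
U-turns, of resisting the sideways pull of the cable, and of reeling. For
large $L$, these motions respect any limits on speed, thrust, load factor,
bank angle, flight-path angle, and winch rate that straight cruise
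satisfies strictly.

\section{Structural Lower Bounds}

The lower bounds are obtained from limits of sequences of motions. The
sequence index is omitted, and subsequences are taken freely, with a
diagonal argument when needed. Within such an argument, constants may
depend on the sequence and on other fixed choices, but not on its index. A
prime denotes differentiation in a rescaled time $s=t/\tau$. Helly's
theorem is used in this form: a sequence bounded in $L^1$ and in total
variation on a bounded interval has an $L^1$-convergent subsequence, and
the variation of the limit is at most the lower limit of the variations.

\begin{lemma}[Obstruction to winding]
\label{lem:winding}
Consider a sequence of admissible motions and numbers $\tau,X>0$ with
$X\to0$. Suppose that $Xh_i(\tau s)\to\infty$ and
$x_i(\tau s)/X\to\xi_i(s)$, locally uniformly in $s\ge0$, for all $i$.
\begin{enumerate}
\item For $i\ne j$, the curve $\chi:=(\xi_i-\xi_j)/(b_j-b_i)$ does not
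cross the positive real axis. That is, there is no interval $[s_1,s_2]$
with $\re\chi>0$ on it and $\im\chi(s_1)\,\im\chi(s_2)<0$.
\item It is impossible that $\sum_iw_i^*\xi_i\equiv0$ and
$\xi_i(s)=\xi_i(0)e^{\ii\nu_is}$ for all $i$, with real $\nu_i$ and
$\nu_i\xi_i(0)\ne0$ for some $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Suppose that such an interval exists. At time $\tau s$ and altitude
$\eta/X$, the horizontal offset of the two cable lines is
$b_i-b_j+\eta(x_i-x_j)/X-z_ix_i+z_jx_j$. Divided by $b_j-b_i$, it
converges to $\eta\chi(s)-1$, uniformly on
$[s_1,s_2]\times[\eta_1,\eta_2]$. Choose $\eta_1>0$ small and $\eta_2$
large. The real part of the limit is then negative for $\eta=\eta_1$ and
positive for $\eta=\eta_2$. Its imaginary part has opposite signs for
$s=s_1$ and $s=s_2$. These strict signs also hold for late members of the
sequence. By the Poincar\'e--Miranda theorem, a continuous map with this
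sign pattern vanishes in the rectangle. Since $X\to0$ and
$Xh_i,Xh_j\to\infty$, the altitude $\eta/X$ is eventually reached by both
cables. So the cables intersect, a contradiction.

2) Exponentials with different frequencies are linearly independent. Hence
$\sum_jw_j^*\xi_j(0)=0$, where the sum is over the $j$ with $\nu_j=\nu_i$.
One such $j$ has $\xi_j(0)\ne\xi_i(0)$. Then $\chi$ runs around a circle
centered at $0$, contrary to~1).
\end{proof}

\subsection{Unrestricted Motion}

\begin{prop}[Unrestricted lower bound]
\label{prop:lower}
There are $h_0,c>0$ such that every $\eps$-economical motion with
$h:=\min_ih_i(0)\ge h_0$ satisfies $\eps^2h\ge c$.
\end{prop}

\begin{proof}
Otherwise there is a sequence with $h\to\infty$ and $\eps^2h\to0$. Put
$\tau=\sqrt h$, $X=1/\tau$, and $V_i(s)=\dot r_i(\tau s)$. By
\eqref{eq:L1}, $\tau\Delta_i\to0$ in $L^1(ds)$ on bounded intervals.
Consequently $|V_i|\to v_i^*$ in $L^1$ and $h_i(\tau s)-h_i(0)\to0$
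uniformly on such intervals. We may assume that
$h/h_i\to\beta_i\in[0,1]$, with $\beta_i=1$ for some $i$. Equations
\eqref{eq:newton} become
\begin{gather}
 m_iV_i'+w_i\,\tau x_i=\tau H_i\to0\quad\text{in }L^1_{\mathrm{loc}},
 \label{eq:scaled}\\
 w_i-w_i^*=Z_i-Z_i^*-m_i(\dot h_i)'/\tau . \notag
\end{gather}
The second shows that $w_i\to w_i^*$ as distributions on $(0,\infty)$.
Since $w_i>0$, the $w_i$ are bounded in $L^1_{\mathrm{loc}}(0,\infty)$ and
converge weakly as measures. Next,
\begin{equation}
 \tau x_i(\tau s)=\frac{h_i(0)}{h_i(\tau s)}\,\tau x_i(0)
   +\frac{h}{h_i(\tau s)}\int_0^sV_i .
 \label{eq:slope}
\end{equation}
The right side is $(1+o(1))\tau x_i(0)+O(1)$. Integrate \eqref{eq:scaled}
against a nonnegative test function of integral one, and integrate its
first term by parts. The result is $(w_i^*+o(1))\,\tau x_i(0)=O(1)$.

Thus the functions \eqref{eq:slope} are locally bounded. They are
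equicontinuous because $|V_i|$ converges in $L^1$. So we may assume that
they converge locally uniformly to functions $\xi_i$. Then
$w_i\tau x_i\to w_i^*\xi_i$ as distributions. By \eqref{eq:scaled}, $V_i'$
is bounded in $L^1_{\mathrm{loc}}(0,\infty)$. By Helly's theorem, $V_i$
converges in $L^1_{\mathrm{loc}}$ to some $W_i$. The limits satisfy
\[
 \xi_i'=\beta_iW_i,\qquad m_iW_i'=-w_i^*\xi_i,\qquad |W_i|=v_i^*,
\]
and $\sum_iw_i^*\xi_i=0$.

If $\beta_i=0$, then $W_i$ is affine with constant modulus, so $\xi_i=0$.
If $\beta_i>0$, then $W_i$ is a combination of $e^{\pm\ii\nu s}$ with
$\nu^2=\beta_iw_i^*/m_i$. Its modulus is constant and positive, so exactly
one of the two exponentials occurs. The same then holds for $\xi_i$. This
contradicts part~2) of Lemma~\ref{lem:winding}.
\end{proof}

From now on a floor $h_0$ as in Proposition~\ref{prop:lower} is fixed, and
all motions satisfy
\begin{equation}
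 h_0\le h_i(t)\le L .
 \label{eq:band}
\end{equation}
Any sufficiently large constant can serve as $h_0$. Its role is to exclude
very short cables, on which the carriers could whirl along circles smaller
than the load.

\subsection{Level Motion}

For an $\eps$-economical level motion, Proposition~\ref{prop:lower} gives
\begin{equation}
 \eps^2L\ge\eps^2h_i\ge c\qquad\text{for all }i .
 \label{eq:heights}
\end{equation}
In level flight, $Z_i-Z_i^*=w_i-w_i^*$ and
$\sigma_i\dot\ell_i=w_i\re(\bar x_i\dot r_i)$. It follows that
\begin{equation}
 \mu\,|\re(\bar x_i\dot r_i)|\le C\phi\qquad\text{whenever }|x_i|\le1 .
 \label{eq:winch}
\end{equation}
If $w_i\ge w_i^*/2$, this comes from the winch term of \eqref{eq:phi}.
Otherwise $\phi\ge c$ by \eqref{eq:pointwise}, and the left side is at
most $v_i\le C(1+\phi)\le C\phi$.

\begin{lemma}[Size of level orbits]
\label{lem:size}
Along a sequence of $\eps$-economical level motions with $\eps\to0$, one
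has $|x_i(0)|=O(\eps)$. If, in addition, $\eps^3L/\mu\to0$ or the motions
are fixed-length, then $\liminf\eps\rho_i(0)>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:L1} and \eqref{eq:heights}, $x_i$ varies by at most
$C/(\eps h_i)\le C\eps$ on $[0,1/\eps]$. Let $\psi\ge0$ be a test function
on $(0,1)$ of integral one. Integrate $m_i\ddot r_i+w_ix_i=H_i$ against
$\eps\psi(\eps t)$. The terms with $H_i$ and, after integration by parts,
with $\ddot r_i$ are $O(\eps)$. Hence
$(w_i^*+O(\eps))\,x_i(0)=O(\eps)$, which is the first claim.

The same equation and \eqref{eq:L1} now give
$|\dot r_i(t)-\dot r_i(0)|\le C\eps t$ for $t\le1/\eps$. Also
$|\dot r_i(0)|\to v_i^*$, because $\phi(0)\le\eps^2$. Suppose that
$\eps\rho_i(0)\to0$ along a subsequence. Then
$r_i(t)=o(1/\eps)+t\,(\dot r_i(0)+O(\eps t))$. For a small fixed
$\delta>0$, it follows that
\[
 \re(\bar r_i\dot r_i)\ge c/\eps\qquad
 \text{on }[\delta/(2\eps),\delta/\eps].
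\]
This is impossible for fixed lengths, since $\rho_i$ is then constant. In
the other case, \eqref{eq:winch} gives $\phi\ge c\mu/(\eps L)$ on this
interval. Thus $\eps^2\ge c\mu/(\eps L)$, contrary to $\eps^3L/\mu\to0$.
\end{proof}

For a sequence that satisfies both conclusions of Lemma~\ref{lem:size},
put $X:=\max_i|x_i(0)|$ and assume that $x_i(0)/X$ converges for each $i$.
Call carrier $i$ \emph{active} if this limit is nonzero. Let $\tau$ be the
least $\rho_i(0)$ among the active carriers. For these carriers, let
$\omega_i:=\lim v_i^*\tau/\rho_i(0)$. At least one $\omega_i$ is positive,
and
\begin{equation}
 X\le C\eps,\qquad c/\eps\le\tau\le XL,\qquad Xh_i\ge c/\eps ,
 \label{eq:scales}
\end{equation}
where the last inequality holds for every $i$ because
$Xh_i\ge\rho_i(0)$.

\begin{lemma}[Limit of level motions]
\label{lem:limit}
Consider a sequence of $\eps$-economical level motions with $\mu>0$,
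$\eps^3L/\mu\to0$, and $\Lambda:=\eps^5L^2/\mu$ bounded. Put
\begin{equation}
 J:=\frac{\eps^2\tau}{\sqrt{\mu X}},\qquad\text{so that}\quad
 J^2\le\frac{\Lambda X}{\eps}\le C\Lambda .
 \label{eq:J}
\end{equation}
Along a subsequence, $x_i(\tau s)/X\to\xi_i(s)$ locally uniformly, and
Lemma~\ref{lem:winding} applies. The $\xi_i$ satisfy \eqref{eq:hor} with
weights $w_i^*$. For inactive carriers $\xi_i=0$, and for active ones
\begin{equation}
 \xi_i(s)=\xi_i(0)\exp\Big(\ii\omega_i\int_0^s\varsigma_i\Big).
 \label{eq:arcs}
\end{equation}
Here $\varsigma_i$ takes the values $\pm1$ and has finitely many jumps on
bounded intervals. If $\liminf J=0$, it has no jumps.
\end{lemma}

\begin{proof}
By \eqref{eq:heights}, $\eps\le C\eps^3L/\mu\to0$. So Lemma~\ref{lem:size}
and \eqref{eq:scales} apply. Fix $K>0$ and consider $t\in[0,K\tau]$.

By \eqref{eq:winch}, $|\frac d{dt}|x_i|^2|\le C\phi/(\mu h_i)$ as long as
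$|x_i|\le1$. The variation of $|x_i|^2$ is therefore at most
\[
 C\eps^2\tau/(\mu h_i)\le CX^2\,\eps^3L/\mu=o(X^2).
\]
This settles the inactive carriers. For an active carrier it shows that
$\rho_i/\rho_i(0)\to1$ uniformly. Define its normalized velocity $U_i$ by
\begin{equation}
 \dot r_i=\ii v_i^*U_i\,r_i/\rho_i .
 \label{eq:U}
\end{equation}
Then $|U_i|=v_i/v_i^*$ and $\dot\rho_i=-v_i^*\im U_i$. While $|U_i|\le2$,
\eqref{eq:phi} gives $|H_i|\le C\sqrt\phi$ and $w_i\le C(1+\sqrt\phi)$,
and hence
\begin{equation}
 |\dot U_i|\le C(|\ddot r_i|+1/\rho_i)\le C(\sqrt\phi+\eps).
 \label{eq:Udot}
\end{equation}

Fix $\delta>0$. Let $G$ be the set of times at which $|U_i|\le2$ and $U_i$
is at distance at least $\delta$ from $\{1,-1\}$. On $G$, either
$||U_i|-1|$ or $|\im U_i|$ is bounded below. By \eqref{eq:phi} or
\eqref{eq:winch}, respectively, $\phi\ge c\mu X$ on $G$. Hence
\begin{equation}
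 |G|\le\frac{C\eps^2\tau}{\mu X}\le\frac{C\eps^2L}{\mu}=o(1/\eps),
 \label{eq:G}
\end{equation}
and in particular $|G|=o(\tau)$. By \eqref{eq:Udot} and the
Cauchy--Schwarz inequality,
\begin{equation}
 \int_G|\dot U_i|\le C|G|^{1/2}(\eps^2\tau)^{1/2}\le CJ .
 \label{eq:MM}
\end{equation}

Let $\psi:\CC\to[-1,1]$ be smooth, equal to $\pm1$ near $\pm1$, and zero
for $|U|\ge2$. By \eqref{eq:MM} with small $\delta$, the variation of
$\psi(U_i)$ is at most $CJ$. By \eqref{eq:L1}, $|U_i|\to1$ in $L^1(ds)$.
Together with \eqref{eq:G} for every $\delta$, this shows that the
distance of $U_i$ from $\{1,-1\}$ tends to zero in $L^1(ds)$. So does
$U_i-\psi(U_i)$. By Helly's theorem, $U_i\to\varsigma_i$ in $L^1(ds)$,
where $\varsigma_i$ takes the values $\pm1$ and has variation at most
$C\liminf J$. Integrating $\dot x_i/x_i=\ii v_i^*U_i/\rho_i$ gives
\eqref{eq:arcs}.

Finally, $w_i\to w_i^*$ in $L^1(ds)$ by \eqref{eq:L1}, so \eqref{eq:hor}
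passes to the limit. The remaining hypotheses of Lemma~\ref{lem:winding}
follow from \eqref{eq:scales}.
\end{proof}

\begin{prop}[Level lower bounds]
\label{prop:level}
Every $\eps$-economical level motion satisfying \eqref{eq:band} has
$\eps^5L^2\ge c\mu$. If it is also fixed-length, then $\eps\ge c$.
\end{prop}

\begin{proof}
If the first claim fails, there is a sequence with $\mu>0$ and
$\Lambda\to0$. By \eqref{eq:heights}, $\eps^3L/\mu\le C\Lambda\to0$, so
Lemma~\ref{lem:limit} applies. By \eqref{eq:J}, $J\to0$. The limits
\eqref{eq:arcs} are then uniform rotations, contrary to part~2) of
Lemma~\ref{lem:winding}.

If the second claim fails, there is a sequence of level fixed-length
motions with $\eps\to0$. By Lemma~\ref{lem:size}, \eqref{eq:scales} holds.
Each $\rho_i$ is constant and no carrier stops. Hence \eqref{eq:U} holds
with $U_i=\pm v_i/v_i^*$ and a constant sign. By \eqref{eq:L1},
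$w_i\to w_i^*$ in $L^1_{\mathrm{loc}}(ds)$, and $x_i(\tau s)/X$ converges
locally uniformly to $\xi_i(0)e^{\pm\ii\omega_is}$ for active carriers and
to $0$ for the others. This gives the same contradiction.
\end{proof}

\section{Minimum-Power Results}

Let $\Eall$ be the infimum of $E$ over all admissible motions that satisfy
\eqref{eq:band}. Let $\Efix$, $\Elev$, and $\Eboth$ be the infima over
those that are fixed-length, level, and both, respectively. The infimum of
an empty set is $+\infty$.

\begin{theorem}[Power of non-stop suspension]
\label{thm:main}
Consider the model of Section~\ref{sec:model} under
Assumption~\ref{ass}, with a fixed and sufficiently large floor $h_0$. For
all large $L$, uniformly in $\mu\in[0,1]$,
\begin{gather*}
 \Eall\asymp\Efix\asymp L^{-1},\\
 \Elev\asymp L^{-1}+\mu^{2/5}L^{-4/5},\qquad \Eboth\ge c .
\end{gather*}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} gives the upper bounds. For the lower bounds,
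take an admissible motion satisfying \eqref{eq:band} and any $\eps>0$ with
$\eps^2>E$. Shift time as in Lemma~\ref{lem:instant}.
Proposition~\ref{prop:lower} gives $\eps^2\ge c/L$.
Proposition~\ref{prop:level} gives $\eps^2\ge c\mu^{2/5}L^{-4/5}$ for a
level motion, and $\eps^2\ge c$ for a level fixed-length motion. Let
$\eps^2$ decrease to $E$.
\end{proof}

The constructed cables have length at most $(1+o(1))L$, and
$h_i\le\ell_i$ always. So the theorem also holds if $L$ bounds the cable
lengths instead of the heights.

\begin{corollary}[Cost of level flight]
Under the hypotheses of Theorem~\ref{thm:main},
\[
 \Elev/\Efix\asymp1+(\mu^2L)^{1/5}.
\]
For each $\mu>0$ and all sufficiently large $L$, some fixed-length motion
draws less mean power than every level motion.
\end{corollary}

\begin{proof}
Divide the estimates of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Optimal Level Flight with Three Carriers}

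Let $n=3$ and $z_1=z_2=z_3=0$. Then \eqref{eq:ver} forces $w_i=w_i^*$. The
solutions of the linear equations in \eqref{eq:d} are the multiples of
$(\bar b_2-\bar b_3,\bar b_3-\bar b_1,\bar b_1-\bar b_2)$, so the $|d_i|$
and $\Theta$ are uniquely determined. Using $\sum_iw_i^*b_i=0$, one finds
that the forbidden rays point, up to a common rotation, along
\[
 b_1(b_2-b_3),\qquad b_2(b_3-b_1),\qquad b_3(b_1-b_2).
\]
These numbers add up to zero, and $\Theta$ is the largest exterior angle
of the triangle that they form. For a centered equilateral triangle,
$\Theta=2\pi/3$. Define
\begin{gather*}
 Q:=\sum_i\frac{k_i|d_i|^2}{v_i^*},\qquad N:=\sum_i|d_i|v_i^*,\\
 M:=\sum_iM_i,\qquad M_i:=k_im_i^2v_i^*,
\end{gather*}
and $I:=\int_0^\pi\sqrt{\sin\theta}\,d\theta\approx2.396$.

\begin{theorem}[Sharp constant for three carriers]
\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, let $n=3$, let the
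attachment triangle be horizontal, and fix $\mu\in(0,1]$. Then
\begin{equation}
 \lim_{L\to\infty}L^{4/5}\Elev
 =5\,Q^{1/5}\Big(\frac{I\sqrt{\mu MN}}{2\Theta}\Big)^{4/5}.
 \label{eq:sharp}
\end{equation}
This value is approached arbitrarily closely by the motions of
Section~\ref{sec:construction}, flown at the constant speeds $v_i^*$, with
arcs of radius of order $L^{3/5}$ and U-turns of size of order $L^{1/5}$.
\end{theorem}

\begin{proof}
In this proof, constants may depend on $\mu$. For $A>0$, let
\[
 \Phi(A):=QA^2+\frac{2I\sqrt{\mu MN}}{\Theta L\sqrt A}.
\]
Its minimum is $5QA_*^2$, where
$A_*^{5/2}=I\sqrt{\mu MN}/(2Q\Theta L)$. This minimum is $L^{-4/5}$ times
the right side of \eqref{eq:sharp}.

\emph{Upper bound.} Use the level realization with $\gamma_i=0$,
$\zeta=y/L$, $R=A_*L$, and $S\asymp A_*^{-1/2}$. It is admissible by the
clearance argument of Proposition~\ref{prop:upper}. Here $v_i=v_i^*$,
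$Z_i=Z_i^*$, and
\begin{gather*}
 |H_i|=\big|m_iv_i^*\ddot y+|d_i|y/L\big|,\\
 \sigma_i|\dot\ell_i|=v_i^*|F_i^\parallel|=v_i^*|d_i||y||\sin\theta|/L .
\end{gather*}
Since $1/R=o(A_*)$, we have $\phi=(1+o(1))QA_*^2$ on the arcs. In the
U-turns, $\phi=M\dot\theta^2+\mu NA_*|\sin\theta|+o(A_*)$. With the best
$S$, a U-turn therefore costs $(2I_\vartheta+o(1))\sqrt{\mu MNA_*}$, where
\[
 I_\vartheta^2:=\int_0^1\Big(\frac{d\vartheta}{du}\Big)^2du\,
 \int_0^1\sin\vartheta\,du .
\]
There is a $C^1$ increasing profile from $0$ to $\pi$ with $d\vartheta/du$
proportional to $\sqrt{\sin\vartheta}$, because $1/\sqrt{\sin\theta}$ is
integrable. It has $I_\vartheta=I$. Smooth profiles that are constant near
the endpoints approximate it in the Sobolev space $W^{1,2}$. On average
there is one U-turn per time $(1+o(1))\Theta'A_*L$. Letting $L\to\infty$,
and then $I_\vartheta\to I$ and $\Theta'\to\Theta$, gives the upper bound.

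\emph{Lower bound.} Along any sequence $L\to\infty$, choose
$\eps$-economical level motions with $\eps^2=(1+o(1))\Elev$. By
Theorem~\ref{thm:main}, $\eps\asymp L^{-2/5}$, so Lemma~\ref{lem:limit}
applies. We keep the notation of its proof.

\emph{Step 1: the limit motion.} On an interval without jumps,
$w_i^*\xi_i=\alpha_ie^{\ii\nu_is}$, and $\alpha_i\nu_i\ne0$ for some $i$.
Since these three functions add up to zero, a second active carrier has
the same frequency. The third has that frequency too, or else vanishes. So
all frequencies may be taken equal and nonzero. Then \eqref{eq:hor} gives
$\sum_i\alpha_i=\sum_i\bar b_i\alpha_i=0$, and $(\alpha_i)$ is a nonzero
multiple of $(d_i)$. Hence all carriers are active, with common
$\omega_i=\omega>0$ and $\varsigma_i=\varsigma$. Moreover,
$w_i^*\xi_i=d_i\zeta$, where $\zeta$ has constant modulus and rotates at
the rate $\omega\varsigma$.

By part~1) of Lemma~\ref{lem:winding}, $\zeta$ cannot pass a forbidden ray
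between two jumps. So $\varsigma$ has at least $K\omega/\Theta-1$ jumps in
$(0,K)$. In particular $\liminf J>0$. By \eqref{eq:J} and
\eqref{eq:scales}, $X\asymp\eps$ and
\begin{equation}
 \tau X=J\sqrt\mu\,X^{3/2}/\eps^2\to\infty .
 \label{eq:tauX}
\end{equation}
Put $A:=X|\zeta|$, so that $w_i^*|x_i|=(1+o(1))A|d_i|$. The carrier that
attains the maximum in \eqref{eq:d} has $\rho_i(0)\le(1+o(1))v_i^*AL$.
Therefore
\begin{equation}
 \omega/\tau\ge(1-o(1))/(AL).
 \label{eq:rate}
\end{equation}

\emph{Step 2: the U-turns are synchronized.} Fix $K>\Theta/\omega$ and
work on $[0,K\tau]$. For small $\delta>0$, whenever
$\delta\le||U_i|-1|\le2\delta$ we have $\phi\ge c$, and so
$|\dot U_i|\le C\phi$ by \eqref{eq:Udot}. But $|U_i(0)|\to1$ and
$\int_0^{K\tau}\phi\le C\eps^3L\to0$. Hence $|U_i|\to1$ uniformly.

Differentiating $\sum_iw_i^*x_i=0$ gives
$\sum_iw_i^*x_iv_i^*U_i/\rho_i=0$. After division by $X\zeta\omega/\tau$,
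this shows that $\sum_id_iU_i\to0$ uniformly. The $d_i$ are the sides of a
nondegenerate triangle. So the unit triples with $\sum_id_iU_i=0$ form two
disjoint circles, given by the rotations of this triangle and of its
mirror image. The first circle is $U_1=U_2=U_3$. The curve
$(U_1,U_2,U_3)$ is continuous, and each $U_i$ tends to $\varsigma$ in
$L^1$, so the curve stays near the first circle. We can therefore write
$U_i=|U_i|e^{\ii\theta_i}$ with $C^1$ angles such that
$\theta_i-\theta_j\to0$ uniformly.

\emph{Step 3: the cost of the U-turns.} Fix a small $\delta>0$, and let
$G'$ be the set of times with $|\sin\theta_1|\ge\delta$. By \eqref{eq:G},
$|G'|=o(1/\eps)$, and so $|G'|=o(\tau)$. On $G'$, for each $i$, the total
winch term of $\phi$ equals $(1+o(1))\mu NA|\sin\theta_i|$. Put
$\Omega_i:=|H_i|/(m_iv_i)$. Since
$\dot\theta_i=\im(\ddot r_i/\dot r_i)-\im(\dot r_i/r_i)$, equations
\eqref{eq:newton} and \eqref{eq:scales} give
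$\Omega_i\ge|\dot\theta_i|-C\eps$. Thus, on $G'$,
\begin{align*}
 (1+o(1))\,\phi&\ge\sum_i\frac{M_i}{M}
     \big(M\Omega_i^2+\mu NA|\sin\theta_i|\big)\\
 &\ge2\sqrt{\mu MNA}\,\sum_i\frac{M_i}{M}\sqrt{|\sin\theta_i|}\;\Omega_i .
\end{align*}
Choose an instant in each interval of constancy of $\varsigma$ at which
$U_i-\varsigma\to0$. Between consecutive chosen instants, $\theta_i$
traverses a whole component of $\{|\sin\theta|\ge2\delta\}$, and it does
so at times in $G'$. Let $I_\delta$ be the integral of
$\sqrt{|\sin\theta|}$ over such a component. Since $\eps|G'|\to0$,
\begin{equation}
 \int_{G'}\phi\ge(1-o(1))\Big(\frac{K\omega}{\Theta}-1\Big)
   2I_\delta\sqrt{\mu MNA}.
 \label{eq:turns}
\end{equation}

\emph{Step 4: the cost of the arcs.} As a function of $s\in(0,K)$,
\[
 H_i/X=m_i(\dot r_i)'/(\tau X)+w_i^*x_i/X
\]
converges to $d_i\zeta$ in distributions, by \eqref{eq:tauX}. It is
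bounded in $L^2$, because $|H_i|^2\le C\phi$ and $X\asymp\eps$. So it
converges weakly in $L^2$. This remains true if it is set to zero on $G'$,
whose measure in $s$ tends to zero. By weak lower semicontinuity of the
norm,
\begin{equation}
 \int_{[0,K\tau]\setminus G'}\phi\ge(1-o(1))\,K\tau\,QA^2 .
 \label{eq:arccost}
\end{equation}

Add \eqref{eq:turns} and \eqref{eq:arccost}, divide by $K\tau$, and use
\eqref{eq:rate}. The result is
\[
 \eps^2\ge(1-o(1))\Big(1-\frac{\Theta}{K\omega}\Big)
   \frac{I_\delta}{I}\,\Phi(A).
\]
Now $\Phi(A)\ge\Phi(A_*)$, and $\omega$ does not depend on $K$ or
$\delta$. Letting $L\to\infty$, and then $K\to\infty$ and $\delta\to0$,
proves the lower bound.
\end{proof}

\section{Numerical Illustration}

The figures below are evaluations of leading-order terms. They are neither
simulations nor certified bounds at finite $L$. Consider three identical
carriers on a centered horizontal equilateral triangle. Each lifts its own
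weight, $w^*=mg$, at $v^*=20$~m/s with a lift-to-drag ratio of $15$. Let
$\kappa=10k$ and $\mu=0.2$. The natural length is
$\ell_*:=mw^*(v^*/Z^*)^2\approx10.2$~m. Theorem~\ref{thm:sharp} gives
$\Elev/\Pc\approx4.18\,(\ell_*/L)^{4/5}$.

For comparison, use the fixed-length realization with $y$ a circle whose
center lies on the bisector of a gap, at $1.2$ radii from the origin. This
circle subtends less than $2\pi/3$, so it avoids the forbidden rays. If
the carriers fly circles of radius $\varrho\asymp\sqrt L$, then
\eqref{eq:phi} gives, to leading order,
\[
 E=\frac{3k}{v^*}\Big[\Big(\frac{w^*\varrho}{L}
   -\frac{m(v^*)^2}{\varrho}\Big)^2
   +7.92\Big(\frac{w^*\varrho}{L}\Big)^2\Big].
\]
The best radius yields $E/\Pc\approx2.98\,\ell_*/L$.

\begin{center}
\begin{tabular}{lccc}
\toprule
Leading term of $E/\Pc$ & $500$ m & $1000$ m & $2000$ m\\
\midrule
Best level motion & $19\%$ & $11\%$ & $6.1\%$\\
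Fixed-length circles & $6.1\%$ & $3.0\%$ & $1.5\%$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusions and Limitations}

In the model considered, three or more fixed-wing carriers can hold a
rigid load at rest, without collisions, at the cruise power plus an excess
of exact order $L^{-1}$. Winches do not improve this order. They are
necessary if level flight is to approach the cruise power, and any fixed
winch loss then raises the order to $L^{-4/5}$. The reason is that the
carriers must keep reversing to avoid winding their cables, and each
reversal changes their horizontal distance from the load. On a fixed
cable, the corresponding work is stored as altitude and recovered. In
level flight it passes through the winch.

The results are asymptotic in $L$, and the floor and the constants of
Theorem~\ref{thm:main} are not explicit. The exponents rely on the loss
model \eqref{eq:power}. Theorem~\ref{thm:sharp} treats the cables as
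infinitely thin. Cable mass and drag are neglected; they grow with $L$ and
will limit the useful length in practice. Wind, wake interaction, attitude
dynamics, feedback, and suspensions that violate Assumption~\ref{ass} are
not covered.

\begin{thebibliography}{11}

\bibitem{gf24}
C.~Gabellieri and A.~Franchi, ``On the existence of static equilibria of a
cable-suspended load with non-stopping flying carriers,'' in \emph{Proc.
Int. Conf. on Unmanned Aircraft Systems}, 2024, pp.~638--644.

\bibitem{cyclic}
C.~Gabellieri, Y.~Shen, M.~Paolucci, and A.~Franchi, ``Cyclic nullspace
coordination: Perpetual flight of aerial carriers for static suspension,''
arXiv:2503.03481, 2025.

\bibitem{vangoor}
P.~van Goor, C.~Gabellieri, and A.~Franchi, ``The geometry of coordinated
trajectories for non-stop flying carriers holding a cable-suspended
load,'' arXiv:2603.17225, 2026.

\bibitem{girardello}
S.~Girardello, G.~Michieletto, A.~Cenedese, A.~Franchi, and C.~Gabellieri,
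``Trajectory control of a suspended load with non-stopping flying
carriers,'' arXiv:2510.11413, 2025.

\bibitem{source}
A.~Franchi, A.~Landi, and C.~Gabellieri, ``Aerial non-stop trajectories
preserving the equilibrium of loads suspended by variable-length cables,''
arXiv:2609.12922, 2026.

\bibitem{williams}
P.~Williams and W.~Ockels, ``Dynamics of towed payload system using
multiple fixed-wing aircraft,'' \emph{J. Guidance, Control, and Dynamics},
vol.~32, no.~6, pp.~1766--1780, 2009.

\bibitem{bass}
J.~Bass \emph{et al.}, ``Preliminary design of a highly efficient VTOL
system based on tethered fixed-wing aircraft,'' in \emph{Proc. Vertical
Flight Society 75th Annual Forum}, 2019.

\bibitem{foss}
E.~Foss, A.~Tai, C.~Bosio, and M.~W. Mueller, ``Reducing the power
required for multi-UAV tethered payload transportation via a rotating
equilibrium,'' arXiv:2603.06955, 2026.

\bibitem{ifd}
A.~Franchi and C.~Gabellieri, ``Geometric inverse flight dynamics on SO(3)
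and application to tethered fixed-wing aircraft,'' arXiv:2602.17166, 2026.

\bibitem{angeli}
D.~Angeli, R.~Amrit, and J.~B. Rawlings, ``On average performance and
stability of economic model predictive control,'' \emph{IEEE Trans.
Automatic Control}, vol.~57, no.~7, pp.~1615--1626, 2012.

\bibitem{modica}
L.~Modica, ``The gradient theory of phase transitions and the minimal
interface criterion,'' \emph{Arch. Rational Mech. Anal.}, vol.~98,
pp.~123--142, 1987.

\end{thebibliography}

\end{document}
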